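# Learning Confounded Functional Causal Models: The Sample Complexity of Every Causal Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much data is needed to learn a functional causal model, for every causal graph and with no assumption on the hidden confounders. These are the models that Causal Generative Neural Networks (CGNN) fit by sharing noise variables between mechanisms. Three settings are studied, and all rates hold up to logarithmic factors.

Firstly, for variables with $k$ values, the sample complexity at total variation error $\varepsilon$ is given by an explicit min-cut formula, jointly in $k$ and $\varepsilon$. It can be smaller than the dimension of the model by an arbitrarily large power of $k$. The same formula gives the cost of learning the effects of interventions from experiments.

Secondly, for continuous variables with unrestricted mechanisms, the minimax Wasserstein rate is $n^{-1/D}$, where $D$ is read off the graph. Its possible values are the integers from 2 on, together with $10/3$ and $7/2$.

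Thirdly, for mechanisms that are Lipschitz in their observed causes, the exponent is located within 3 of a local cut value. For the confounded CGNN architecture it equals this value as soon as the value is at least 6.

## 1 Introduction

Deep generative models can reproduce very complex distributions, but without structural assumptions their need for data grows exponentially with the number of variables. A causal graph is a natural source of structure. The CGNNs of Goudet et al. (2018) wire one network per variable along the graph, and account for hidden common causes by attaching a shared noise variable to each edge. Their theory assumes an infinite sample. It does not say what the graph is worth at a finite sample size, or whether it is worth anything once the shared noises are added.

As an example, take their architecture on a path:

$$
\begin{aligned}
X_1&\leftarrow f_1(E_1,E_{1,2}),\\
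X_i&\leftarrow f_i(X_{i-1},E_i,E_{i-1,i},E_{i,i+1}),\qquad 1<i<d,\\
X_d&\leftarrow f_d(X_{d-1},E_d,E_{d-1,d}).
\end{aligned}\tag{1}
$$

Let each $X_i$ take $k$ values. The shared noises destroy every conditional independence, and the model has the same dimension $k^d-1$ as the set of all distributions (Section 3.1). A parameter count thus suggests that error $\varepsilon$ requires $k^d/\varepsilon^2$ samples. The true order, for $d\ge6$ and $\varepsilon\ge1/k$, is

$$k^4/\varepsilon^4 .$$

The exponent of $k$ does not grow with $d$, and the exponent of $\varepsilon$ is not the parametric one.

The main contribution of this paper is the corresponding formula for every graph, every $k$ and every $\varepsilon$ (Proposition 4). From it we derive the minimax rate for continuous variables on every graph (Proposition 5). Even without confounders, this rate was known only for special graphs (Bartl and Eckstein, 2025). The same method quantifies the gain from limiting the capacity of the mechanisms (Proposition 6).

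Section 2 states the problem and Section 3 reviews earlier work. Sections 4 and 5 treat categorical and continuous variables. Section 6 gives examples and Section 7 concludes. Proofs are in the Appendix.

## 2 Problem setting

A causal graph $\mathcal G$ consists of a directed acyclic graph on $V=\{1,\dots,d\}$ and a finite set $S$ of noises, each of which feeds a subset of $V$. Every node has a private noise, feeding that node alone. A Functional Causal Model (FCM) on $\mathcal G$ is a system

$$X_v\leftarrow f_v\big(X_{\mathrm{Pa}(v)},E_{S(v)}\big),\qquad v\in V,\tag{2}$$

where $S(v)$ is the set of noises feeding $v$, the $f_v$ are measurable, and the $E_s$ are independent and uniform on $[0,1]$.

A uniform variable can encode any random element of a standard Borel space, so the confounders have arbitrary laws and dimensions. Graphs whose hidden nodes have parents reduce to this form (Evans, 2016). A CGNN is an FCM whose mechanisms are ReLU networks with one hidden layer.

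### 2.1 Notations

We write $u\leftrightarrow w$ when two distinct nodes share a noise. The connected components of this relation are the ***districts***. For $T\subseteq V$:

- $S(T)$ is the set of noises feeding some node of $T$;
- $\mathrm{Ne}(T)$ is the set of nodes fed by $S(T)$, that is, $T$ together with its $\leftrightarrow$ neighbours;
- $\mathrm{Pa}(T)$ is the set of nodes outside $T$ that have a child in $T$.

TV is the total variation distance, and $W_1$ is the Wasserstein distance for the sup norm. Constants $C$ depend only on $\mathcal G$, and on the Lipschitz constant when there is one. The symbols $\lesssim$, $\gtrsim$ and $\approx$ hide factors $C\log^C(k/\varepsilon)$, or $C\log^Cn$ in statements about a sample size $n\ge2$.

### 2.2 Assumptions and Properties

Neither faithfulness, positivity nor causal sufficiency is assumed. Three classes of models are considered.

***Categorical models.*** Each $X_v$ takes $k\ge2$ values. Let $n_{\rm obs}(k,\varepsilon)$ be the least number of observational samples from which some estimator recovers the law $P$ of every such model within TV distance $\varepsilon$, with probability at least $2/3$.

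For $I\subseteq V$, let $P^I$ be the law obtained by clamping the nodes of $I$ to independent uniform values. Then $\mathrm{TV}(\hat P^I,P^I)$ is the error on the interventional distribution under $\mathrm{do}(X_I=x_I)$, averaged over $x_I$. Let $n_{\rm do}(k,\varepsilon)$ be the least number of samples needed to return one FCM with $\max_I\mathrm{TV}(\hat P^I,P^I)\le\varepsilon$, with probability at least $2/3$. Here the learner may adaptively choose any intervention before each sample.

***Unrestricted continuous models.*** Each $X_v$ lies in $[0,1]$. The minimax risk from $n$ observational samples is

$$R_n(\mathcal G)=\inf_{\hat P}\sup_P\ \mathbb E\,W_1(\hat P,P).$$

***Lipschitz models.*** In addition, $f_v(\cdot,e)$ is $L$-Lipschitz for every noise value $e$, where $L>0$ is fixed. No regularity in the noise is required. A CGNN with bounded width and weights is of this kind. The minimax risk is written $R^L_n(\mathcal G)$.

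## 3 State of the art

### 3.1 Counting parameters

Without hidden variables, a Bayesian network is learned from a number of samples roughly proportional to the size of its conditional probability tables (Dasgupta, 1997; Canonne et al., 2017). With confounders, the law factorizes over districts (Tian and Pearl, 2002). The resulting guarantees are exponential in the district size (Acharya et al., 2018; Bhattacharyya et al., 2020). Exact finite representations of the confounders exist, but their cardinalities also come from dimension counts (Rosset et al., 2018).

Evans (2018) proved that a categorical model with hidden variables has the same dimension as the nested Markov model, which is defined by equality constraints (Richardson et al., 2023). In example (1) only the last remaining node can be fixed at each step, so the nested model contains all distributions. Any saving in that example is therefore due to inequality constraints alone.

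### 3.2 Exploiting regularity

Bartl and Eckstein (2025) is the closest work on continuous data. They consider graphs without hidden variables. With unrestricted mechanisms, they show that the rate remains $n^{-1/d}$ for graphs with a single root, and for the graph in which all other nodes point to one sink. General connected graphs are left undecided.

For Wasserstein-Lipschitz kernels on graphs without unshielded colliders, they obtain a rate governed by a local dimension and ask whether it is sharp. They prove sharp rates under a stronger total variation condition.

Neural causal models with confounders are studied by Xia et al. (2021) and Tan et al. (2024). The rates of the latter require regularity in the hidden variables and depend on their dimension.

### 3.3 Discussion

To our knowledge, matching bounds for general confounded graphs were not available in any of the three settings. Our proofs build on several known ideas.

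The upper bound combines Maurey's sampling argument (Pisier, 1981) with the mixed differences used in sparse grids and multi-index Monte Carlo (Smolyak, 1963; Haji-Ali et al., 2016). The lower bound uses generic linear network coding (Koetter and Médard, 2003) and the inner product function of communication complexity (Chor and Goldreich, 1988). The two bounds meet through a duality between flows and chains of cuts, in the style of Frank (1980). The passage to continuous variables hides information in low-order digits, as do Shah and Peters (2020).

## 4 The statistical size of a causal generative model

We first define the graph quantity that governs learning (Section 4.1). We then show that it measures the number of distinguishable models (Section 4.2), and deduce the sample complexity (Section 4.3).

### 4.1 Measuring the graph

**Definition 1.** The *cost* of $T\subseteq V$ is $c(T)=|\mathrm{Ne}(T)|+|\mathrm{Pa}(T)|$. A *chain at $v$* is a sequence $T_1,\dots,T_r$ with $v\in T_1$ and $\mathrm{Ne}(T_j)\subseteq T_{j+1}$ for $j<r$. Let $c_r(v)$ be the least value of $c(T_1)+\dots+c(T_r)$ over such chains, and put

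$$\Phi_{\mathcal G}(k,\varepsilon)=\max_{v\in V}\ \inf_{r\ge1}\left(\frac{k^{c_r(v)}}{\varepsilon^2}\right)^{1/r}.\tag{3}$$

Let $\kappa=\max_vc_1(v)$, and let $\kappa_\infty$ be the largest cost of a district. The dimension of the categorical model is of order $k^{\kappa_\infty}$. By contrast, taking $T=\{v\}$ shows that $\kappa$ is at most one plus the largest number of arrowheads at a node, counting both $\to$ and $\leftrightarrow$.

We have $c_r(v)\ge rc_1(v)$, and repeating the district of $v$ gives a chain. Hence, for $\varepsilon\le1$,

$$k^{\kappa}\le\Phi_{\mathcal G}(k,\varepsilon)\le\min\big(k^\kappa\varepsilon^{-2},\,k^{\kappa_\infty}\big).\tag{4}$$

Every chain at $v$ contains the district of $v$ from its $d$-th term on, so $\Phi_{\mathcal G}=k^{\kappa_\infty}$ when $\varepsilon\le k^{-d^2}$. The formula thus describes how the parameters counted by the dimension become visible as the accuracy increases.

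Chains are dual to families of paths.

**Definition 2.** A *route from $v$* is a path $v=w_0\leftrightarrow w_1\leftrightarrow\dots\leftrightarrow w_j$ of distinct nodes, with $j\ge0$, together with an *endpoint* in $\{w_j\}\cup\mathrm{Pa}(w_j)$. The route *passes through* $w_1,\dots,w_j$. An *$m$-routing* is a multiset of routes from $v$ in which each node is an endpoint at most $m$ times. If $\pi_u$ routes pass through $u$, the *overload* of the routing is $\sum_u(\pi_u-m)_+$.

**Proposition 1.** *For every node $v$, integer $m\ge1$ and real $\omega_0\ge0$, there is an $m$-routing from $v$ with overload at most $\omega_0$ and with $\rho\ge m$ routes, where*

$$\rho+1>\inf_{r\ge1}\frac{m\,c_r(v)+\omega_0}{r}.$$

*Proof.* In Appendix 8.2.

### 4.2 Representational power

Although the noise spaces are infinite, the law of a categorical model has a short approximate description.

**Proposition 2.** *For $0<\varepsilon\le1/10$, the laws of the categorical models on $\mathcal G$ admit an $\varepsilon$-net in TV whose log-cardinality is $\lesssim\Phi_{\mathcal G}(k,\varepsilon)$.*

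For the converse, think of each variable as holding $m$ digits in base $q$, and of $f_v$ as a large table. Each route lets the observer address one more digit of the argument of that table. A node can relay $m$ digits without loss. Each further digit weakens the signal by a factor $q^{-1/2}$.

**Proposition 3.** *Take an $m$-routing with $\rho$ routes and overload $\omega$. Let $q\ge\rho+3$ be a power of 2 with $2q^m\le k$, and let $N=q^\rho$. Put $\beta=1$ if $\omega=0$, and $\beta=\sqrt{2\ln(4N)}$ otherwise. For every $0<\gamma\le q^{-\omega/2}/\beta$, there are categorical models on $\mathcal G$ with laws $P_0$ and $P_w$, where $w$ ranges over at least half of $\{\pm1\}^N$, such that:*

*(i) $\mathrm{TV}(P_w,P_{w'})=\gamma\,|\{a:w_a\ne w'_a\}|/N$;*

*(ii) $\mathrm{KL}(P_w\|P_0)\le\gamma^2$, and the same bound holds under every intervention.*

*These models use only finitely valued noises.*

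*Proofs.* In Appendix 8.2.

### 4.3 Sample complexity

**Proposition 4 (main result).** *For every causal graph $\mathcal G$, uniformly over $k\ge2$ and $0<\varepsilon\le1/10$,*

$$n_{\rm obs}(k,\varepsilon)\ \approx\ n_{\rm do}(k,\varepsilon)\ \approx\ \frac{\Phi_{\mathcal G}(k,\varepsilon)}{\varepsilon^2}.$$

*In particular, at a fixed accuracy the sample complexity is $\approx k^{\kappa}$.*

*Proof.* In Appendix 8.2.

The formula depends only on the relations $\to$ and $\leftrightarrow$. Goudet et al. present one shared noise per pair of variables as the general form of confounding. For sets of distributions this fails, since a noise shared by three variables can do more than three pairwise noises (Fritz, 2012; Evans, 2016). Proposition 4 shows that the two choices nevertheless have the same sample complexity.

## 5 Continuous variables

### 5.1 Unrestricted mechanisms

An unrestricted mechanism can forward all its inputs in the digits of its output. The relevant graph is then $\mathcal G^\infty$, defined as follows. It has no directed edges. Each noise of $\mathcal G$ feeds the nodes that it fed in $\mathcal G$ and all their descendants. Each node also receives a new private noise.

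Let $\Delta$ be the largest size of a set $\mathrm{Ne}(\{v\})$ in $\mathcal G^\infty$. This is the largest number of variables that share a source of randomness with a given variable, itself included. Let $\Delta_\infty$ be the largest size of a district of $\mathcal G^\infty$.

**Proposition 5.** *For every causal graph, $R_n(\mathcal G)\approx n^{-1/D}$, where*

$$D=\begin{cases}10/3&\text{if }\Delta=3\text{ and }\Delta_\infty=4,\\ 7/2&\text{if }\Delta=3\text{ and }\Delta_\infty\ge5,\\ \max(\Delta,2)&\text{otherwise.}\end{cases}$$

*The rate is attained by an estimator that returns a CGNN on $\mathcal G$.*

*Proof.* In Appendix 8.2.

The two fractional cases require confounders. Indeed, in these cases a district of $\mathcal G^\infty$ is a path or a cycle on at least four nodes. It has no triangle, and it has an edge whose two ends have degree 2. Without confounders, these two ends descend from a common root. The descendants of that root, itself included, form a clique containing all its neighbours. The root would thus be one of the two ends and have degree 1, a contradiction.

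In the setting of Bartl and Eckstein the rate is therefore always $n^{-1/\max(\Delta,2)}$. For $d\ge3$, it equals $n^{-1/d}$ exactly when some node descends from all the roots. Every other graph improves the exponent, with no regularity at all.

### 5.2 Mechanisms of bounded capacity

A Lipschitz bound replaces $D$ by a local quantity. Put

$$\kappa^+=\max_v\min_{T\ni v}\Big(|\mathrm{Pa}(T)|+\max(|\mathrm{Ne}(T)|,4)\Big),$$

so that $\kappa\le\kappa^+\le\kappa+3$.

**Proposition 6.** *For every causal graph and every $L>0$,*

$$C^{-1}n^{-1/\kappa}\ \le\ R_n^L(\mathcal G)\ \lesssim\ n^{-1/\kappa^+}.$$

*The upper bound is attained by an estimator that returns a CGNN on $\mathcal G$.*

*Proof.* In Appendix 8.2.

In the confounded CGNN architecture, every edge carries a shared noise. Then $\mathrm{Pa}(T)\subseteq\mathrm{Ne}(T)\setminus T$, which gives $\kappa^+\le\max(\kappa,6)$. The rate is thus $\approx n^{-1/\kappa}$ whenever $\kappa\ge6$.

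A vector-valued variable can be represented as a block of nodes with the same parents and one shared noise. For unconfounded blocks of dimensions $d_i$, one finds $\kappa=\max_i(d_i+d_{\mathrm{Pa}(i)})$. Our Lipschitz models have Wasserstein-Lipschitz kernels. The lower bound therefore shows that Theorem 1.3 of Bartl and Eckstein is sharp, up to its logarithm, whenever their local dimension is attained at a block with $d_i\ge2$. This includes the pair of three-dimensional variables that they single out.

## 6 Examples

The following table evaluates Propositions 4 and 5, up to logarithmic factors.

| Graph | Categorical sample complexity | Unrestricted rate $R_n$ |
|---|---|---|
| $X_1\to X_2\to\dots\to X_d$, $d\ge2$ | $k^2/\varepsilon^2$ | $n^{-1/d}$ |
| $X_1\to X_2\leftarrow X_3\to X_4\leftarrow\cdots$, $d\ge7$ | $k^3/\varepsilon^2$ | $n^{-1/5}$ |
| $X_1\to X_2\to X_3\to X_4$ with $X_2\leftrightarrow X_4$ | $\min(k^3/\varepsilon^4,\ k^4/\varepsilon^2)$ | $n^{-1/4}$ |
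| $X_1\to X_2\leftrightarrow X_3\leftarrow X_4$ | $\min(k^3/\varepsilon^4,\ k^4/\varepsilon^2)$ | $n^{-3/10}$ |
| $X_1\leftrightarrow X_2\leftrightarrow\dots\leftrightarrow X_5$ | $\min(k^3/\varepsilon^4,\ k^5/\varepsilon^2)$ | $n^{-2/7}$ |
| Model (1), $d\ge6$ | $k^4/\varepsilon^4$ for $\varepsilon\ge1/k$ | $n^{-1/d}$ |

For the last line, every singleton costs at most 4. In a chain at $X_4$, the first set costs at least 4 and each later set at least 6. Hence $c_r\ge6r-2$ at this node, and the infimum in (3) is reached at $r=1$ when $k\varepsilon\ge1$.

## 7 Discussion and Perspectives

The number of free parameters of a confounded causal model can greatly overstate the data it needs. The correct measure is $\Phi_{\mathcal G}$. At a fixed accuracy it is governed by a small cut around a single node, and it reaches the dimension of the model only at high accuracy. This gives a statistical justification for wiring shared noises along a sparse graph, even when the resulting model satisfies no independence relation.

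The results have three limitations. The graph is fixed, and the constants and logarithmic powers grow with its size. The estimators use exhaustive search and a multiscale score, and we make no claim about gradient descent on the Maximum Mean Discrepancy. Finally, the Lipschitz exponent remains undetermined when $\kappa<\kappa^+$.

## 8 Appendix

### 8.1 Standard tools

**(T1) Minimum distance selection** (Yatracos, 1985; Devroye and Lugosi, 2001). Suppose that one of $M$ given laws is within TV distance $\varepsilon$ of $P$. From $n$ samples of $P$, one can select among them with expected TV error at most $3\varepsilon+C\sqrt{\log(2M)/n}$.

**(T2) Packing and Fano's inequality.** By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of $\{\pm1\}^N$. Any half of the cube therefore contains at least $e^{N/8}/2$ points at mutual distances greater than $N/4$.

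Let $w$ be uniform on these points, and suppose that the law of the data given $w$ has KL divergence at most $\Lambda$ from a fixed law. If $w$ can be recovered with probability $2/3$, Fano's inequality gives $\Lambda+\ln2\ge\frac23(N/8-\ln2)$. For $N\ge32$, this implies $\Lambda\ge N/24$.

**(T3) Minimum cost flows** (Ford and Fulkerson, 1962). Consider a network with integer or infinite capacities, nonnegative integer costs and finite maximum flow. The least cost of a flow is a convex function of its value. For integer values it is attained by an integral flow. For each integer $r\ge1$, the maximum over flows of $r\cdot\text{value}-\text{cost}$ equals

$$\min_\varphi\sum_{\text{arcs }(a,b)}\mathrm{cap}(a,b)\,\big(\varphi(b)-\varphi(a)-\mathrm{cost}(a,b)\big)_+,\tag{5}$$

where $\varphi$ ranges over integer functions equal to $0$ at the source and to $r$ at the sink.

**(T4) Density of CGNNs.** The laws of CGNNs on $\mathcal G$ are $W_1$-dense among the laws of continuous models on $\mathcal G$. To see this, replace the mechanisms in reverse topological order. By Lusin's theorem and universal approximation, $f_v$ can be approximated in probability, under the law of its inputs, by a network with values in $[0,1]$. The later mechanisms are already continuous, so the resulting change in $X$ can be made arbitrarily small in probability.

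**(T5) From nets to Wasserstein rates.** This is a multiscale argument in the style of Dudley (1969). Round each coordinate of $x\in[0,1]^d$, independently and without bias, to one of the two adjacent multiples of $1/K$. Let $\psi_K(x)$ be the law of the result, and let $\psi_KP=\int\psi_K(x)\,dP(x)$. Then $\|\psi_K(x)-\psi_K(x')\|_1\le2dK\|x-x'\|_\infty$.

*Consider a class of continuous models on $\mathcal G$. Suppose that for all integers $K\ge1$ and all $\varepsilon\le1/10$, the laws $\psi_KP$ have an $\varepsilon$-net in TV of log-cardinality at most $C\varepsilon^2(K/\varepsilon)^D\log^C(K/\varepsilon)$. Then an estimator returning a CGNN has $W_1$ risk $\lesssim n^{-1/D}$.*

*Proof.* Let $g$ be 1-Lipschitz with $g(0)=0$, and let $\mathcal I_Kg(x)=\int g\,d\psi_K(x)$ be its multilinear interpolant. We have $|g-\mathcal I_Kg|\le1/K$ and $\mathcal I_{2K}g-\mathcal I_Kg=\mathcal I_{2K}(g-\mathcal I_Kg)$. Telescoping gives

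$$W_1(P,Q)\le2^{1-J}+2\sum_{j=0}^J2^{-j}\|\psi_{2^j}P-\psi_{2^j}Q\|_1.\tag{6}$$

We may assume that $n$ is large. Take the largest $J$ with $2^J\le n^{1/D}/10$. For each $j\le J$, round the data and apply (T1) with $\varepsilon=2^jn^{-1/D}$. This gives an estimate $\hat Q_j$ of $\psi_{2^j}P$ with expected error $\lesssim2^jn^{-1/D}$.

From a countable dense family of CGNNs, choose a law $\hat P$ that minimizes $\sum_j2^{-j}\|\psi_{2^j}\hat P-\hat Q_j\|_1$ up to $1/n$. By (T4), its score exceeds that of $P$ by at most $1/n$. The triangle inequality and (6) conclude. ∎

### 8.2 Proofs

#### Proof of Proposition 1

Build a network with source $v^+$, vertices $u^-$ and $u^+$ for $u\ne v$, vertices $y^\circ$ for $y\in V$, and a sink. Its arcs are:

- $u^+\to w^-$ for $u\leftrightarrow w$ and $w\ne v$, with infinite capacity and cost 0;
- two parallel arcs $u^-\to u^+$, one with capacity $m$ and cost 0, the other with infinite capacity and cost 1;
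- $u^+\to y^\circ$ for $y\in\{u\}\cup\mathrm{Pa}(u)$, with infinite capacity and cost 0;
- $y^\circ\to\text{sink}$, with capacity $m$ and cost 0.

After deleting cycles, an integral flow decomposes into an $m$-routing whose overload is at most the cost of the flow. Let $\omega(\rho)$ be the least cost at value $\rho$. We claim that

$$\max_\rho\big(r\rho-\omega(\rho)\big)\ge m\,c_r(v).\tag{7}$$

Let $\varphi$ attain (5), and put $T_j=\{u:\varphi(u^+)\le j-1\}$. All these sets contain $v$ for $j\ge1$. Arcs of infinite capacity must contribute zero to (5), which has two consequences.

First, if $w\in\mathrm{Ne}(T_j)\setminus T_j$, then $\varphi(w^-)\le j-1$ and hence $\varphi(w^+)=j$. So $w\in T_{j+1}$, and $T_1,\dots,T_r$ is a chain. Moreover the finite arc $w^-\to w^+$ contributes $m$, and each $w$ arises in this way for at most one $j$.

Second, if $y\in T_j\cup\mathrm{Pa}(T_j)$, then $\varphi(y^\circ)\le j-1$. So the arc from $y^\circ$ to the sink contributes at least $m$ times the number of such $j\le r$.

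Since $c(T)=|\mathrm{Ne}(T)\setminus T|+|T\cup\mathrm{Pa}(T)|$, these contributions prove (7).

Now let $\rho$ be the largest integer with $\omega(\rho)\le\omega_0$. We have $\rho\ge m$, using the arc $v^+\to v^\circ$. If $\rho$ is the maximum flow value, it equals $m$ times the cost of the district of $v$. The constant chains, with $r\to\infty$, then give the result.

Otherwise $r=\omega(\rho+1)-\omega(\rho)$ is a positive integer. By convexity, $\rho+1$ attains the maximum in (7). Hence $r(\rho+1)\ge mc_r(v)+\omega(\rho+1)>mc_r(v)+\omega_0$. ∎

#### Proof of Proposition 2

Let $x(e)$ be the outcome for the noise vector $e$, so that $P=\int\delta_{x(e)}\,de$. Let $\ell^*$ be the least integer with $|S|k^{d/2}2^{-\ell^*/2}\le\varepsilon/3$, and put $\eta=\varepsilon/(3(\ell^*+1)^{|S|})$.

**Step 1: sampling the noises at all levels.** For each $s$, draw $2^{\ell^*}$ independent copies $e_{s,1},e_{s,2},\dots$ of $E_s$. Let $\mu_{s,l}$ be the empirical measure of the first $2^l$ copies. Put $\nu_{s,0}=\mu_{s,0}$ and $\nu_{s,l}=\mu_{s,l}-\mu_{s,l-1}$ for $l\ge1$.

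The measure $\nu_{s,l}$ gives fixed weights $\pm2^{-l}$ to $2^l$ independent points, and these weights sum to zero when $l\ge1$. Its total mass in absolute value is at most 1. For every bounded vector-valued $g$,

$$\mathbb E\Big\|\int g\,d\nu_{s,l}\Big\|_2^2\le2^{-l}\int\|g\|_2^2 .\tag{8}$$

For $\ell\in\{0,\dots,\ell^*\}^S$, define

$$P_\ell=\int\delta_{x(e)}\ d\bigotimes_s\nu_{s,\ell_s}(e).$$

Then $\sum_\ell P_\ell$ is the law obtained by drawing each noise from $\mu_{s,\ell^*}$. Replace the noises by their empirical versions one at a time. Each replacement has expected $\ell^2$ error at most $2^{-\ell^*/2}$, so the Cauchy–Schwarz inequality gives $\mathbb E\|P-\sum_\ell P_\ell\|_1\le\varepsilon/3$.

**Step 2: discarding terms.** Write $\ell(J)=\sum_{s\in J}\ell_s$. Fix $T\subseteq V$ and the values of the noises outside $S(T)$. Every node outside $\mathrm{Ne}(T)$ is then a fixed function of its parents. So $x(e)$ ranges over a fixed set of at most $k^{|\mathrm{Ne}(T)|}$ outcomes.

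Apply (8) successively to the noises in $S(T)$, then use Cauchy–Schwarz on this set, and finally integrate the other noises. This gives

$$\mathbb E\|P_\ell\|_1\le\big(k^{|\mathrm{Ne}(T)|}\,2^{-\ell(S(T))}\big)^{1/2}.\tag{9}$$

Call $\ell$ *admissible* if $2^{\ell(S(T))}\le k^{|\mathrm{Ne}(T)|}/\eta^2$ for all $T$. Every other term has expected norm at most $\eta$. We can therefore fix the samples so that $P$ is within $2\varepsilon/3$, in $\ell^1$, of the sum of the admissible terms.

**Step 3: sparsifying an admissible term.** Write

$$P_\ell(x)=\sum_{i}\ \prod_{s}\alpha_s(i_s)\prod_{v}A_v\big(x_v,x_{\mathrm{Pa}(v)},i_{S(v)}\big).\tag{10}$$

Here $i_s$ ranges over $2^{\ell_s}$ values, and the weights $\alpha_s(i_s)=\pm2^{-\ell_s}$ do not depend on the model. The array $A_v$ is the indicator that equation (2) holds at $v$. It has at most $Z=k^d2^{\ell^*|S|}$ entries. It is *functional*: for each value of the other arguments, at most one $x_v$ gives a nonzero entry.

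We replace the arrays one at a time, without changing $P_\ell$ and without enlarging their supports. They thus remain functional. Consider the turn of $v$. For $a$ in the support of $A_v$, let $\Psi_a$ be the vector (10) with $A_v$ replaced by the unit array at $a$. Then $P_\ell=\sum_a\Psi_a$. Let $R$ be the dimension of the span of the $\Psi_a$.

Take a chain $T_1,\dots,T_r$ at $v$, and set $T_0=\emptyset$. We claim that for every $1\le j\le r$,

$$R\le k^{|\mathrm{Ne}(T_{j-1})|+|\mathrm{Pa}(T_j)|}\ 2^{\ell(S(T_j))-\ell(S(T_{j-1}))}.\tag{11}$$

For $j=1$, the vector $\Psi_a$ vanishes unless $a$ extends to a configuration lying in the supports of all the arrays. The arrays are functional, so in such a configuration $x_{T_1}$, and hence $a$, is determined by $x_{\mathrm{Pa}(T_1)}$ and $i_{S(T_1)}$. This bounds the number of nonzero $\Psi_a$ by the right side of (11).

For $j\ge2$, put $B=\mathrm{Ne}(T_{j-1})$, so that $v\in B\subseteq T_j$. The indices $i_{S(T_{j-1})}$ occur only in the arrays of $B$. Multiply the arrays of $T_j$, with the unit array at $a$ in place of $A_v$, and sum out these indices with their weights. The result is an array $\Gamma_a$ indexed by $x_{T_j\cup\mathrm{Pa}(T_j)}$ and $i_{S(T_j)\setminus S(T_{j-1})}$. The vector $\Psi_a$ is its image under a linear map that does not depend on $a$.

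Each $\Gamma_a$ contains the factor $\prod_{u\in T_j\setminus B}A_u$, which involves neither $a$ nor the summed indices. On the support of this factor, $x_{T_j\setminus B}$ is determined by the remaining indices. All the $\Gamma_a$ are therefore supported in a single set, whose size is at most the right side of (11). This proves the claim.

Multiplying (11) over $j$ and using admissibility for $T_r$ gives

$$R^r\le k^{c(T_1)+\dots+c(T_r)}/\eta^2 .$$

The chain was arbitrary, so $R\le\Phi_{\mathcal G}(k,\eta)$.

Choose $R$ of the vectors $\Psi_a$ spanning the largest volume. By Cramer's rule, every $\Psi_a$ is a combination of them with coefficients in $[-1,1]$. Hence $A_v$ can be replaced by an array supported on these $R$ positions, with entries in $[-Z,Z]$.

**Step 4: counting.** Round all entries to multiples of $\eta/(dk^d(Z+1)^d)$. This changes each $P_\ell$ by at most $\eta$ in $\ell^1$, and their sum by at most $\varepsilon/3$. The positions and values of the nonzero entries now describe $P$ within $\varepsilon$ in $\ell^1$. The length of this description is at most

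$$C(\ell^*+1)^{|S|}\,\Phi_{\mathcal G}(k,\eta)\log(Z/\eta)\ \lesssim\ \Phi_{\mathcal G}(k,\varepsilon),$$

because $\ell^*\le C\log(k/\varepsilon)$ and $\Phi_{\mathcal G}(k,\eta)\le(\varepsilon/\eta)^2\Phi_{\mathcal G}(k,\varepsilon)$. Two laws with the same description are within TV distance $\varepsilon$. Keeping one law for each description gives the net. ∎

#### Proof of Proposition 3

Let $v$ be the origin of the routing. Let $\mathbb F$ be the field with $q$ elements, and $\chi:\mathbb F\to\{\pm1\}$ a nontrivial additive character. Each node outputs $m$ *slots* in $\mathbb F$ and one sign, which uses $2q^m\le k$ values. Mechanisms read only the slots of their parents, and read any unused value as all-zero slots. Let $x$ be the vector of all slots. Assign distinct slots of each node to the routes that end at it. A parameter $t\in\mathbb F\setminus\{0,1\}$ is chosen below.

**The mechanisms.** Consider a route $w_0\leftrightarrow\dots\leftrightarrow w_j$. For $1\le i\le j$, extract a fresh uniform $\xi_i\in\mathbb F$ from a noise shared by $w_{i-1}$ and $w_i$. Let $\xi_{j+1}$ denote the endpoint slot of the route. The pass through $w_i$ involves $\xi_i$ and $\xi_{i+1}$, and $v$ has access to $\xi_1$.

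At each $u\ne v$, declare $\min(\pi_u,m)$ of the passes *direct*, and attach distinct slots of $u$ to them. Every pass whose $\xi_{i+1}$ is a slot of $u$ is made direct and is attached to that very slot. This is possible because at most $m$ routes end at $u$. The slot $z$ attached to a direct pass is set by the equation

$$\xi_i=\xi_{i+1}+tz.\tag{12}$$

If $\xi_{i+1}$ is $z$ itself, this means $z=\xi_i/(1+t)$. Otherwise $\xi_{i+1}$ is a noise of $u$ or a slot of a parent, and $z=(\xi_i-\xi_{i+1})/t$. All remaining slots, including those of $v$, are drawn uniformly from private noises. In total, exactly $\omega$ passes are indirect.

The *raw sign* of $u\ne v$ is the product of $\chi(\xi_i\xi_{i+1})$ over its indirect passes. Let $\boldsymbol\xi\in\mathbb F^\rho$ collect the values $\xi_1$ of all routes. The raw sign of $v$ is drawn with mean $\theta(\boldsymbol\xi)$, for a table $\theta:\mathbb F^\rho\to[-1,1]$.

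Let $\Sigma$ consist of $v$ and the nodes that some route passes through. Choose a spanning tree of $\Sigma$ for $\leftrightarrow$. For each tree edge, multiply the signs of both ends by a fresh shared uniform sign. These masked signs are the outputs. Given all other variables, they are uniform subject to their product being the product $\tau$ of the raw signs. Only finitely valued noises are needed for all of this.

**The observed law.** The slots and the variables $\xi_i$ are jointly uniform on the solutions of the equations (12). Given $x$, the solutions are obtained by going backwards along each route: $\xi_i$ is determined at a direct pass and is free at an indirect one. Hence $x$ is uniform, and the routes are independent given $x$.

For a route $p$, define a vector indexed by $a\in\mathbb F$:

$$g_p(a)=\mathbb E\Big[\mathbf 1\{\xi_1=a\}\prod_{\text{indirect passes of }p}\chi(\xi_i\xi_{i+1})\ \Big|\ x\Big].$$

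It is computed backwards, starting from the unit vector at the value of the endpoint slot. A direct pass translates the vector by $tz$. An indirect pass applies $q^{-1/2}H$, where $H=q^{-1/2}(\chi(ab))_{a,b}$ is symmetric and satisfies $H^2=\mathrm{Id}$.

Translation by $tz$ maps $\delta_b$ to $\delta_{b+tz}$, and maps $H\delta_b$ to $\pm H\delta_b$. If $p$ has $h_p$ indirect passes, it follows that

$$g_p=\pm q^{-h_p/2}H^{h_p}\delta_{\lambda_p(x)}.$$

Here $\lambda_p(x)$ is the endpoint slot plus $t$ times a sum of slots, and the slots in that sum do not depend on $t$.

On the endpoint slots, the linear map $\lambda=(\lambda_p)_p$ has a matrix of the form $\mathrm{Id}+tA$. Its determinant is a polynomial in $t$ of degree at most $\rho$, with constant term 1. Since $q\ge\rho+3$, some $t\notin\{0,1\}$ is not a root. For this $t$, the vector $\lambda(x)$ is uniform on $\mathbb F^\rho$. With the symmetric orthogonal matrix $O=\bigotimes_pH^{h_p}$, we obtain

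$$\mathbb E[\tau\mid x]=\pm\,q^{-\omega/2}\,(O\theta)(\lambda(x)),$$

where the sign depends only on $x$.

**The family.** At least half of the vectors $w\in\{\pm1\}^N$ satisfy $\|Ow\|_\infty\le\beta$. This is trivial if $\omega=0$, and otherwise follows from Hoeffding's inequality and a union bound. For such $w$, the table $\theta=\gamma q^{\omega/2}Ow$ has entries in $[-1,1]$ and gives

$$\mathbb E[\tau\mid x]=\pm\gamma\,w_{\lambda(x)}.$$

Let $P_w$ be the resulting law, and let $P_0$ correspond to $\theta=0$. This proves (i). Given any $x$, the $\chi^2$ divergence of $P_w$ from $P_0$ equals $\gamma^2$, which bounds the KL divergence.

Finally, consider an intervention. If it clamps a node of $\Sigma$, the remaining signs in $\Sigma$ are independent, uniform and independent of the slots. The law then does not depend on $\theta$. Otherwise the intervention only fixes slots that were drawn privately, and leaves the law of the signs in $\Sigma$ given $x$ unchanged. In both cases (ii) holds. ∎

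#### Proof of Proposition 4

**Upper bounds.** Apply Proposition 2 and (T1) with a small constant multiple of $\varepsilon$, followed by Markov's inequality. This bounds $n_{\rm obs}$.

Each $P^I$ is itself the law of a categorical model on $\mathcal G$, and the learner can sample from it. With $\lesssim\Phi_{\mathcal G}/\varepsilon^2$ samples, all $2^d$ of these laws can thus be estimated within $\varepsilon/3$, with probability at least $2/3$. Return any FCM that is within $\varepsilon/2$ of all these estimates. This bounds $n_{\rm do}$.

**Lower bounds.** We show that learning $P$ alone needs $\gtrsim\Phi_{\mathcal G}/\varepsilon^2$ samples, even with adaptive interventions and finitely valued noises.

Let $q$ be the least power of 2 with $q\ge32+d\log_2k$. If $k<2q$, then $k$ and $\Phi_{\mathcal G}$ are bounded by constants. It then suffices to consider one independent Bernoulli variable with mean $1/2\pm2\varepsilon$.

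Otherwise put

$$m=\lfloor\log_q(k/2)\rfloor,\qquad\beta_0=\sqrt{2\ln(4k^d)},\qquad\omega_0=\max\big(0,\,-2\log_q(8\varepsilon\beta_0)\big).$$

Apply Proposition 1 at a node $v$ attaining the maximum in (3). Since $1\le\rho\le dm$, we have $q\ge\rho+3$ and $32\le N=q^\rho\le k^d$. Using $q^m\ge k/(2q)$ and $c_r(v)\le rd$, we get

$$qN\ \ge\ \inf_r\big(q^{mc_r(v)}q^{\omega_0}\big)^{1/r}\ \ge\ \frac{\Phi_{\mathcal G}(k,\varepsilon)}{(2q)^d(8\beta_0)^2}.$$

Hence $N\gtrsim\Phi_{\mathcal G}(k,\varepsilon)$.

Proposition 3 applies with $\gamma=8\varepsilon$. Indeed $\gamma\le1$ covers the case $\omega=0$, and $0<\omega\le\omega_0$ implies $q^{-\omega/2}\ge8\varepsilon\beta_0$. On a packing given by (T2), the laws $P_w$ are more than $2\varepsilon$ apart, so a successful learner recovers $w$. By (ii) and the chain rule, the record of $n$ adaptive experiments has KL divergence at most $n\gamma^2$ from the record under the model $P_0$. Then (T2) gives $64n\varepsilon^2\ge N/24$. ∎

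#### Proof of Proposition 5

Throughout this proof, $\Phi$ and $c_r$ refer to $\mathcal G^\infty$. This graph has no directed edges, so the cheapest chains at $v$ are the balls around $v$ for $\leftrightarrow$. Thus $c_r(v)=b_1+\dots+b_r$, where $b_j$ is the size of the ball of radius $j$.

**Upper bound.** Each $X_v$ is a function of the noises that feed $v$ in $\mathcal G^\infty$, and its rounding can use the new private noise. So $\psi_KP$ is the law of a categorical model on $\mathcal G^\infty$ with $K+1$ values. By Proposition 2 and (T5), it suffices to check that $\Phi(k,\varepsilon)/\varepsilon^2\le(k/\varepsilon)^D$. There are four cases.

- If $\Delta\ge4$, then (4) gives the bound $k^\Delta\varepsilon^{-4}$.
- If $\Delta_\infty\le3$, then $\Delta=\Delta_\infty$ and (4) gives $k^\Delta\varepsilon^{-2}$.
- If $\Delta=3$ and $\Delta_\infty=4$, then (4) gives both $k^3\varepsilon^{-4}$ and $k^4\varepsilon^{-2}$. Their geometric mean with weights $2/3$ and $1/3$ is $(k/\varepsilon)^{10/3}$.
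- If $\Delta=3$ and $\Delta_\infty\ge5$, then $c_1(v)\le3$ and $c_2(v)\le8$ for all $v$. This gives $k^3\varepsilon^{-4}$ and $k^4\varepsilon^{-3}$, whose geometric mean is $(k/\varepsilon)^{7/2}$.

**Lower bound: reduction.** Take a categorical model on $\mathcal G^\infty$ with labels $0,\dots,k-1$ and finitely valued noises. The *message* of $u$ is the list of the noise values feeding $u$, encoded in $\mathbb Z_B$ for some large $B$. Fix an integer $M$, and draw once and for all independent uniform keys $p_u(i)\in\mathbb Z_B$ for $0\le i<M$.

These keys define a continuous model on $\mathcal G$. Node $u$ decodes the messages of its parents, adds its own noises, and computes its label $j$. It privately draws a uniform $i\in\{0,\dots,M-1\}$ and a uniform $U\in[0,1)$. It outputs

$$X_u=\frac{2j+Y}{2k},\qquad Y=\frac1M\Big(i+\frac{b+U}{B}\Big),\qquad b=\text{message}+p_u(i)\bmod B.$$

Its children can read $i$ and $b$ from $X_u$, and hence recover its message.

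Average an $n$-sample over the keys. Except with probability $dn^2/M$, no node draws the same $i$ twice. In that case the values $b$ are independent, uniform and independent of the labels. The sample is therefore within TV distance $dn^2/M$ of one built from categorical observations and independent uniform variables $Y$.

Now map each real coordinate to a random label. This label equals $j$ on $[2j,2j+1]/(2k)$, with probabilities interpolated linearly between these intervals and constant beyond the last. For every choice of keys, this map returns the categorical law exactly. It turns a $W_1$ error $\delta$ into a TV error of at most $2kd\delta$.

Given a continuous estimator with risk $R$, apply it to categorical data completed by uniform variables $Y$, and map its output to labels. Letting $M\to\infty$ shows that the expected TV error is at most $2kdR$. By Markov's inequality and the lower bound proved for Proposition 4,

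$$R\le\frac{\varepsilon}{6kd}\quad\Longrightarrow\quad n\gtrsim\frac{\Phi(k,\varepsilon)}{\varepsilon^2}.\tag{13}$$

**Lower bound: choice of scale.** If $\Delta=1$, a single Bernoulli variable gives the rate $n^{-1/2}$. In the other cases we choose $\varepsilon$ as a function of $k$ so that $\Phi/\varepsilon^2\ge C^{-1}(k/\varepsilon)^D$.

- If $D=\Delta$, take $\varepsilon=1/10$ and use (4).
- If $D=10/3$, some district is a path or a cycle on four nodes. It has a node with $c_r=4r-1$. Taking $\varepsilon=k^{-1/2}/10$ gives $\Phi\ge k^4$, hence $\Phi/\varepsilon^2\ge k^5$.
- If $D=7/2$, some district is a path or a cycle on at least five nodes. It has a node with $c_r\ge5r-2$. Taking $\varepsilon=k^{-1}/10$ gives $\Phi\ge k^5$, hence $\Phi/\varepsilon^2\ge k^7$.

Choose $k$ so that $(k/\varepsilon)^D$ is of order $C'n\log^{C'}n$, with $C'$ large. The conclusion of (13) then fails. Hence $R>\varepsilon/(6kd)\gtrsim n^{-1/D}$. ∎

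#### Proof of Proposition 6

**Upper bound.** Fix $K$ and $\varepsilon$, and let $k=\lceil CK/\varepsilon\rceil$ with $C$ large. Round the output of every mechanism to a regular grid of $k$ points. This gives a categorical model on $\mathcal G$, with outcome $x'(e)$ and law $P'$. By the Lipschitz property, $\|x'(e)-x(e)\|_\infty=O(1/k)$ for every $e$. Hence $\|\psi_KP'-\psi_KP\|_1\le\varepsilon$.

Apply the proof of Proposition 2 to $P'$, measuring errors after the linear map $\psi_K$, which contracts $\ell^1$. When the noises outside $S(T)$ are fixed, $x(e)$ is a fixed $O(1)$-Lipschitz function of its coordinates in $\mathrm{Ne}(T)$. All the vectors $\psi_K(x'(e))$ are then supported in one set of $O(K^{|\mathrm{Ne}(T)|})$ grid points. So (9) becomes

$$\mathbb E\|\psi_KP'_\ell\|_1\le C\big(K^{|\mathrm{Ne}(T)|}\,2^{-\ell(S(T))}\big)^{1/2}.$$

We may therefore keep only the terms with $2^{\ell(S(T))}\le C^2K^{|\mathrm{Ne}(T)|}/\eta^2$ for all $T$. By the case $j=1$ of (11), the number of entries needed for $A_v$ is, for every $T\ni v$,

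$$\lesssim\ k^{|\mathrm{Pa}(T)|}K^{|\mathrm{Ne}(T)|}\varepsilon^{-2}\ \le\ C\varepsilon^2(K/\varepsilon)^{|\mathrm{Pa}(T)|+\max(|\mathrm{Ne}(T)|,4)}.$$

Step 4 then gives an $O(\varepsilon)$-net of log-cardinality $\lesssim\varepsilon^2(K/\varepsilon)^{\kappa^+}$. After rescaling $\varepsilon$, (T5) concludes.

**Lower bound.** Take $v$ with $c_1(v)=\kappa$. Proposition 1 with $m=1$ and $\omega_0=0$ gives at least $\kappa$ routes with no overload. Keep $\kappa-1$ of them whose endpoint is not $v$.

For the nodes $u\ne v$, use the slot mechanisms of Proposition 3 over $\mathbb R$, with one slot $z_u$ per node and no signs. All passes are direct. Take the noises uniform on a small interval around 0, and output $X_u=1/2+z_u$. The mechanisms are clipped to $[0,1]$, which has no effect on the law when the interval is small. For large $t$ they are $L$-Lipschitz, and $\det(\mathrm{Id}+tA)\ne0$.

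By (12), the vector $\boldsymbol\xi\in\mathbb R^{\kappa-1}$ available to $v$ is then a surjective linear function of the slots. The slots are in turn a surjective linear function of the noises, as is seen by solving (12) backwards. So $\boldsymbol\xi$ is a Lipschitz function of the observed variables, and its density is bounded below on some cube $Q$.

Place $N$ disjoint cubes of side $\delta$ in $Q\times[0,1]$, with $N$ of order $\delta^{-\kappa}$. Fix a nonzero smooth function $\phi$, supported inside the unit cube, whose integral in the last coordinate vanishes. Let $\phi_1,\dots,\phi_N$ be its rescaled copies on the small cubes. For $w\in\{\pm1\}^N$, give $X_v$ the conditional density

$$1+a\sum_{i=1}^Nw_i\,\phi_i(\boldsymbol\xi,x_v),$$

where $a>0$ is a small constant. The derivatives in $\boldsymbol\xi$ of the conditional distribution function are $O(a)$, uniformly in $\delta$, and the density is at least $1/2$. The conditional quantile function is therefore an $L$-Lipschitz mechanism. No other mechanism uses $X_v$. Each resulting law $P_w$ has KL divergence at most 1 from the law with $a=0$.

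The function $\delta\sum_i(w_i-w'_i)\phi_i(\boldsymbol\xi,x_v)$ is $O(1)$-Lipschitz in the observed variables. Integrating it against $P_w-P_{w'}$ gives $W_1(P_w,P_{w'})\ge\delta/C$ whenever $w$ and $w'$ differ in more than $N/4$ places.

Choose $\delta$ of order $n^{-1/\kappa}$, small enough that $N>32n$. By (T2), a uniform element of the packing cannot be recovered with probability $2/3$. Every estimator therefore has risk at least $C^{-1}n^{-1/\kappa}$. ∎
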